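# Securely computing a sum at capacity can require alphabets of size $|\mathcal E|^{r-1-o(1)}$, even for nonlinear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alphabet size needed to compute an algebraic sum over a network with zero error, when a wiretapper who reads any $r$ edges must learn nothing about a vector linear security function. Xu, Chen and Ge achieve the rate $C_{\min}-r$ over fields with more than $r_g|\mathcal W_r|$ elements, where $r_g$ is the rank of the security function and $\mathcal W_r$ is the collection of wiretap sets. They leave the minimum field size open. We show that their bound is close to the best possible in the worst case. For every fixed $r\ge3$ and $\epsilon>0$, we construct arbitrarily large five-layer networks with $|\mathcal E|$ edges and at most $|\mathcal E|^\epsilon$ sources. Under source security their capacity is $C_{\min}-r$, and every code of exactly this rate needs an edge alphabet of size greater than $|\mathcal E|^{r-1-\epsilon}$. This holds for nonlinear codes, all block lengths and all finite fields. On the same networks, an alphabet of size $|\mathcal E|^{r-1}$ suffices for a linear code, and the binary alphabet suffices without security. The lower bound extends to vector linear security functions that determine sufficiently many disjoint partial sums.

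**Index Terms.** Secure network function computation; vector linear security function; field size; nonlinear codes; hypergraph containers.

## I. Introduction

In network function computation, the sink of a directed acyclic network evaluates a target function of messages held by several sources [5]. In the secure version, introduced by Guang, Bai and Yeung [2], a wiretapper reads up to $r$ edges and must learn nothing about a security function of the messages. For the algebraic sum, the rate $C_{\min}-r$ is achievable when the security function is the identity [2] or the sum itself [3]. Xu, Chen and Ge [1] treated arbitrary vector linear security functions. Zhou and Fu [4] studied general target and security functions and gave further linear constructions.

These constructions transform a non-secure code into a secure one, and their guarantees need a large field. The condition in [1, Theorem 8] is $q>r_g|\mathcal W_r|$, where $|\mathcal W_r|$ grows like $|\mathcal E|^r$ for fixed $r$. The conclusion of [1] asks for the minimum field size of that construction and calls for constructions based on other ideas. One may therefore ask whether a different code, possibly vector linear or nonlinear, always works over a much smaller alphabet. To the best of our knowledge, no lower bound superlinear in $|\mathcal E|$ was known for this model.

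A related line of research concerns secure multicast. The field size of Cai and Yeung [6] was reduced by El Rouayheb, Soljanin and Sprintson [7] and by Guang and Yeung [8]. Feldman *et al.* [9] showed that transforming a given multicast code can need a very large field, and that giving up some rate reduces the requirement. Superlinear lower bounds are also known for linear maximally recoverable codes and higher order MDS codes [10], [11]. These results concern a particular construction or linear codes in other models.

Our contributions are as follows. Throughout, $r\ge3$ is fixed.

1. We construct networks on which every source-secure code of rate exactly $C_{\min}-r$ has alphabet size greater than $|\mathcal E|^{r-1-\epsilon}$. On these networks, no code of that rate improves the field size of [1] by more than a factor $|\mathcal E|^{1+2\epsilon}$.
2. We give a linear code on the same networks for every alphabet of size at least $|\mathcal E|^{r-1}$. Hence $r-1$ is the correct exponent for this family.
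3. We extend the lower bound to vector linear security functions that determine sufficiently many disjoint partial sums.

The proof has two main parts. First, zero-error computation of a sum forces every capacity-achieving code on our networks to be additive. Second, the network makes the key coefficients of a source evolve like the values of a random linear circuit. We show that many of these values become almost uniform on one subgroup, up to invertible transformations. Over a small alphabet, this is incompatible with the MDS property that security requires.

Several tools are borrowed. We use the hypergraph container lemma [12], [13], which was applied to sets in general position in [14], [15]. The random key in Lemma 4 adapts the random hyperplane argument of Gopi, Guruswami and Yekhanin [10]. The conditioning in Proposition 1 is in the spirit of correlation rounding [16]. That slow entropy growth under convolution signals a subgroup is a theme of [17], and Lemma 3 is a quantitative form of the Kawada–Itô theorem [18].

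*Organization.* Section II gives the model and the main theorem. Section III derives the additive structure of capacity-achieving codes. Section IV analyzes the random circuit. Section V constructs the networks and proves the main theorem, and Section VI concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For distributions $\mu$ and $\nu$, $\|\mu-\nu\|$ is the total variation distance, $\mathrm{KL}(\mu\|\nu)$ is the divergence, and $\mu*\nu$ is the convolution. We use Pinsker's inequality in the form $\|\mu-\nu\|\le\sqrt{\mathrm{KL}(\mu\|\nu)}$. The uniform distribution on a set $A$ is $\mathrm u_A$.

## II. System model and related results

### A. The model of secure network function computation

We use the model of [1], [2]. A network $\mathcal N$ is a directed acyclic multigraph with edge set $\mathcal E$, sources $\sigma_1,\dots,\sigma_s$ and a sink $\gamma$. Let $C_{\min}$ be the smallest size of a cut separating $\gamma$ from some source.

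In an $(\ell,n)$ code over $\mathbb F_q$, source $\sigma_i$ has a uniform message $M_i\in\mathbb F_q^\ell$ and a key that is uniform on an arbitrary finite set. All messages and keys are independent. Each edge $e$ carries an element $Y_e\in\mathbb F_q^n$. This is an arbitrary function of the message and key at the tail of $e$ if the tail is a source, and of the symbols entering the tail otherwise. The *rate* is $\ell/n$, and the *alphabet size* is
$$Q=q^n .$$

The code is *decodable* if $\gamma$ always recovers $\sum_iM_i$. Let $g(\mathbf x)=\mathbf x\mathbf G$ be a security function of rank $r_g$, and let $\mathcal W_r$ consist of all sets of at most $r$ edges. A decodable code is *admissible* if
$$I(Y_W;g(M_1,\dots,M_s))=0\qquad\text{for all }W\in\mathcal W_r .$$
The secure computing capacity is the supremum of the rates of admissible codes. *Source security* is the case where $g$ is the identity, so that $r_g=s$. By [2, Theorem 10], the capacity under source security is at least $C_{\min}-r$.

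Our lower bound needs only a weaker requirement. Call a code *locally secure* if $I(M_i;Y_W)=0$ for every $i$ and every set $W$ of $r$ edges leaving $\sigma_i$. Source security implies local security.

### B. The main result

**Theorem 1.** *Fix an integer $r\ge3$ and $0<\epsilon<1$. There are arbitrarily large five-layer networks with $s\le|\mathcal E|^\epsilon$ sources such that the following hold for every prime power $q$.*

1. *Every decodable, locally secure $(\ell,n)$ code over $\mathbb F_q$ has $\ell/n\le C_{\min}-r$. If equality holds, then*
$$q^n>|\mathcal E|^{r-1-\epsilon}.$$
2. *If $q^n\ge|\mathcal E|^{r-1}$, then there is a source-secure linear $((C_{\min}-r)n,n)$ code.*
3. *Without the security constraint, there is a decodable linear $(C_{\min},1)$ code.*

On these networks $r_g|\mathcal W_r|\le|\mathcal E|^{r+\epsilon}$, which gives the comparison with [1] stated in the introduction. Since $r$ is arbitrary, no polynomial in $|\mathcal E|$ of degree independent of $r$ bounds the alphabet size needed for rate $C_{\min}-r$.

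### C. The container lemma

For a hypergraph $\mathcal H$, let $e(\mathcal H)$ be its number of edges. Let $\Delta_j(\mathcal H)$ be the largest number of edges containing a given set of $j$ vertices.

**Lemma 1** ([12, Section 3]). *Let $\mathcal H$ be a nonempty $r$-uniform hypergraph on $v$ vertices. Suppose that positive integers $w,\rho$ satisfy*
$$\Delta_j(\mathcal H)\le\Big(\frac wv\Big)^{j-1}\frac{e(\mathcal H)}{\rho}\qquad\text{for all }j\in[r].$$
*Then there is a map $\varphi$ from vertex sets to vertex sets of size at most $v-2^{-r(r+1)}\rho$ with the following property. Every set $I$ containing no edge has a subset $I_0$ with $|I_0|\le(r-1)w$ and $I\subseteq I_0\cup\varphi(I_0)$.*

## III. Additive structure of capacity-achieving codes

A *port* is an intermediate node that has exactly one outgoing edge and whose incoming edges all come from sources, at least two of which are distinct.

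**Lemma 2.** *Suppose that every source has exactly $C\ge2r$ outgoing edges, and that they lead to $C$ distinct ports. Then every decodable, locally secure $(\ell,n)$ code has $\ell\le(C-r)n$. If equality holds, then each port $v$ can be assigned an additive subgroup $U_v\le\mathbb F_q^\ell$ of order $Q$ such that:*

*(a) for any $C-r$ ports joined to a common source, $\mathbb F_q^\ell$ is the direct sum of their subgroups;*

*(b) if $k$ edges separate $\gamma$ from a set $B$ of ports, then $|\sum_{v\in B}U_v|\le Q^k$.*

*Proof:* Let $Y_i=(Y_{i,v})_v$ be the symbols sent by $\sigma_i$. Fixing all other messages and keys shows that $M_i=\phi_i(Y_i)$ for some function $\phi_i$.

Condition on the values of any $r$ coordinates of $Y_i$. Then $M_i$ is still uniform, and it is a function of the other $C-r$ coordinates. Hence $\ell\le(C-r)n$.

Suppose that equality holds. This function is then a bijection, and the other $C-r$ coordinates are conditionally uniform. As $C-r\ge r$, any $r$ coordinates are themselves uniform, so $Y_i$ is uniform on all $Q^C$ values. The sources are independent. Therefore every tuple $(y_1,\dots,y_s)$ occurs, and the sink outputs $\sum_i\phi_i(y_i)$ on it. Note also that $\phi_i$ is injective in each single coordinate.

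Let $\sigma_i\ne\sigma_j$ be joined to a port $v$. With its other inputs fixed, the output of $v$ is injective in $y_{j,v}$, because $\phi_j$ is. It is therefore bijective in $y_{j,v}$.

Now change $y_{i,v}$ from $\alpha$ to $\alpha'$. We can restore the output of $v$ by changing $y_{j,v}$ from its value $\beta$ to some $\beta'$, which depends only on $\alpha'$ and the original inputs of $v$. The output of the sink is then unchanged, so
$$\phi_i(\alpha',\cdot)-\phi_i(\alpha,\cdot)=\phi_j(\beta,\cdot)-\phi_j(\beta',\cdot).\tag{1}$$
The right side does not involve the other coordinates of $y_i$. This holds at every port of $\sigma_i$, so
$$\phi_i(y_i)=c_i+\sum_v\psi_{i,v}(y_{i,v})$$
for a constant $c_i$ and injective maps $\psi_{i,v}$.

Let $A_i$ and $A_j$ be the images of $\psi_{i,v}$ and $\psi_{j,v}$. Both have size $Q$. Since $\alpha,\alpha',\beta$ are arbitrary, (1) gives $A_j+(A_i-A_i)\subseteq A_j$. Thus $A_j$ is a union of cosets of the group generated by $A_i-A_i$, and this group has order at least $Q$. Its order is therefore exactly $Q$, and both $A_i$ and $A_j$ are cosets of it. So all sources joined to $v$ give the same group, which we call $U_v$.

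Property (a) restates that $\phi_i$ is a bijection when $r$ coordinates are fixed. For (b), vary one input at each port of $B$ and fix all other source symbols. The output of the sink ranges over a coset of $\sum_{v\in B}U_v$, and it is determined by the symbols on the $k$ edges. ∎

## IV. MDS families in a random linear circuit

Let $Q=p^m$ with $p$ prime, and let $\mathbb M$ be the additive group of $m\times rm$ matrices over $\mathbb F_p$. A tuple of $j\le r$ elements of $\mathbb M$ is *deficient* if the $jm\times rm$ matrix obtained by stacking them has rank less than $jm$. A family in $\mathbb M$ is *MDS* if no $r$ of its members form a deficient tuple. Multiplying the members on the left by invertible matrices preserves this property.

### A. Two lemmas on subgroups

**Lemma 3.** *Let $\nu$ be a distribution on an abelian group of order at most $2^L$, where $L\ge1$. If $\|\nu*\nu-\nu\|\le\delta\le1/200$, then $\|\nu-\mathrm u_A\|\le14L\delta$ for some subgroup $A$.*

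*Proof:* Every character $\chi$ satisfies $|\hat\nu(\chi)|\,|1-\hat\nu(\chi)|\le2\delta$. Hence either $|\hat\nu(\chi)|\le4\delta$ or $|1-\hat\nu(\chi)|\le4\delta$. Let $\Omega$ be the set of characters of the second kind.

For $\chi\in\Omega$ we have $\mathbb E_\nu|1-\chi|^2\le8\delta$. Thus, for $\chi,\chi'\in\Omega$,
$$|1-\hat\nu(\chi\chi')|\le2\sqrt{8\delta}<1-4\delta,$$
and so $\chi\chi'\in\Omega$. Therefore $\Omega$ is a group. Let $A$ be its annihilator. Then $\nu(A)=|\Omega|^{-1}\sum_{\chi\in\Omega}\hat\nu(\chi)\ge1-4\delta$, so $\|\nu*\mathrm u_A-\mathrm u_A\|\le4\delta$.

Put $j=\lceil L\rceil+1$. The Fourier coefficients of $\nu^{*j}-\nu^{*j}*\mathrm u_A$ vanish on $\Omega$ and have modulus at most $(4\delta)^j$ elsewhere. Hence
$$\|\nu^{*j}-\nu^{*j}*\mathrm u_A\|\le2^L(4\delta)^j\le4\delta .$$
Also $\|\nu^{*j}-\nu\|\le j\delta$. The triangle inequality now gives $\|\nu-\mathrm u_A\|\le(2j+8)\delta\le14L\delta$. ∎

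The next lemma is the source of the exponent $r-1$.

**Lemma 4.** *For each $r\ge3$ there are constants $c_0,c_1>0$ with the following property. Put $\tau=Q^{1/(r-1)}$, and let $A\le\mathbb M$ be a subgroup of order $v\ge c_1\tau\log(2Q)$. Then there is a family $\mathcal C$ of subsets of $A$ such that:*

- *every MDS subset of $A$ lies in a member of $\mathcal C$;*
- *every member of $\mathcal C$ has size at most $(1-c_0/\log(2Q))v$;*
- *$\log|\mathcal C|\le2r\tau\log(v+1)$.*

*Proof:* We first construct a well-spread distribution on deficient $r$-tuples.

Choose a uniform nonzero vector $\boldsymbol\kappa\in\mathbb F_p^{rm}$. Then choose $\mathbf P_1,\dots,\mathbf P_r$ independently and uniformly from $\{\mathbf P\in A:\mathbf P\boldsymbol\kappa=\mathbf 0\}$, which is a subgroup of index at most $Q$ in $A$. The resulting tuple is deficient, so it contains a minimal deficient subtuple. By symmetry, there is a $k\in[r]$ such that $(\mathbf P_1,\dots,\mathbf P_k)$ is minimal deficient with probability at least $2^{-r}$.

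Fix a $j$-tuple whose common kernel has $K$ elements. It appears in $j$ specified positions with probability at most
$$\frac{K-1}{Q^r-1}\Big(\frac Qv\Big)^j\le KQ^{j-r}v^{-j}.$$
This is at most $v^{-j}$ if the tuple is not deficient. It is at most $Qv^{-j}$ if the tuple is minimal deficient, since then $K\le Q^{r-j+1}$.

Condition on $(\mathbf P_1,\dots,\mathbf P_k)$ being minimal deficient, and discard the later entries. Each value of this $k$-tuple now has probability at most $2^rQv^{-k}$. Any $k-1$ of its entries take specified values with probability at most $2^rv^{-(k-1)}$.

Next, replace $\mathbf P_k$ by a uniformly random list of $r-k+1$ elements of $A$ with sum $\mathbf P_k$. This gives a deficient $r$-tuple. Any $r-k$ of the new entries are uniform and independent of $(\mathbf P_1,\dots,\mathbf P_k)$. Hence each $r$-tuple has probability at most $2^rQv^{-r}$, and any $r-1$ entries take specified values with probability at most $2^rv^{-(r-1)}$. In particular, for every $j\in[r]$,
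$$\Pr[\,j\text{ specified entries take specified values}\,]\le2^r\tau^{j-1}v^{-j}.\tag{2}$$

We now pass to a hypergraph. The implied constants below depend only on $r$. Since $r\ge3$, tuples with a repeated entry have total probability $O(1/v)$, which is at most $1/4$ if $c_1$ is large. Tuples of probability less than $v^{-r}/4$ also have total probability at most $1/4$. The probabilities of the remaining tuples lie in $O(\log(2Q))$ dyadic intervals. So for some $t>0$, the remaining tuples with probability in $[t,2t)$ have total probability $\Omega(1/\log(2Q))$.

Let $\mathcal H$ be the $r$-uniform hypergraph on $A$ formed by the underlying sets of these tuples. By (2),
$$e(\mathcal H)=\Omega\Big(\frac1{t\log(2Q)}\Big),\qquad\Delta_j(\mathcal H)=O\Big(\frac{\tau^{j-1}}{t\,v^{j}}\Big).$$
Thus Lemma 1 applies with $w=\lceil\tau\rceil$ and $\rho=\lfloor cv/\log(2Q)\rfloor$, for a small constant $c>0$. If $c_1$ is large, then $(r-1)w\le2^{-r(r+1)}\rho/2$. An MDS subset of $A$ contains no edge of $\mathcal H$. Hence the sets $I_0\cup\varphi(I_0)$ with $|I_0|\le(r-1)w$ form the required family. ∎

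### B. The butterfly circuit

Fix $d\ge2$, let $D$ be large, and put $N=D^d$. The *butterfly* has layers $V_0,\dots,V_D$, each a copy of $[D]^d$. For $t\in[D]$, there is a *link* from $b\in V_{t-1}$ to $a\in V_t$ whenever $a$ and $b$ agree outside the coordinate congruent to $t$ modulo $d$.

Let $V$ be the set of vertices, $V^+=V\setminus V_0$, and $F$ the set of links. Then $|V^+|=ND$ and $|F|=ND^2$. Each $a\in V^+$ has a set $\mathrm{In}(a)$ of $D$ incoming links, with distinct tails. Each $b\in V\setminus V_D$ has a set $\mathrm{Out}(b)$ of $D$ outgoing links.

Any vertex of $V_t$ is joined to any vertex of $V_{t+d}$ by exactly one path. If the two endpoints are independent and uniform, then each link of this path is uniform among the links between its two layers.

**Definition 1.** A *selection* $\omega$ assigns to each $a\in V^+$ a set $\omega_a\subseteq\mathrm{In}(a)$ of size 1 or 2. In a *random selection* the sets $\omega_a$ are independent. Each has size 1 or 2 with equal probability and is uniform given its size.

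**Definition 2.** A *labeling of order $Q=p^m$* assigns a matrix $\mathbf K_x\in\mathbb M$ to each $x\in V\cup F$ and an invertible $m\times m$ matrix $\mathbf T_e$ over $\mathbb F_p$ to each $e\in F$. Given a selection $\omega$, put $\mathbf X_a=\mathbf K_a$ for $a\in V_0$, and define recursively
$$\mathbf Z_e=\mathbf K_e+\mathbf T_e\mathbf X_{\mathrm{tail}(e)},\qquad\mathbf X_a=\mathbf K_a+\sum_{e\in\omega_a}\mathbf Z_e\quad(a\in V^+).\tag{3}$$
The selection is *MDS* for the labeling if the family $(\mathbf Z_e)_{e\in F}$ is MDS.

**Proposition 1.** *Fix $r\ge3$ and $d\ge2$, and let $D$ be sufficiently large. For every labeling of order $Q\le(N/D)^{r-1}$, a random selection is MDS with probability less than $2^{-N\sqrt D}$.*

*Proof:* Put $L=r^3\log^2N$, so that $\log|\mathbb M|\le r\log^2Q\le L$. All asymptotic statements are for $D\to\infty$, uniformly in the labeling, and $\tilde O$ hides powers of $\log D$. Suppose that the set $\mathcal A_0$ of MDS selections has probability at least $2^{-N\sqrt D}$.

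**Step 1: Conditioning.** Among the nonempty sets $\mathcal A\subseteq\mathcal A_0$, choose one that minimizes
$$\Phi(\mathcal A)=\sum_{a\in V}H(\mathbf X_a\mid\omega\in\mathcal A)+\sqrt D\,\log\frac1{\Pr[\mathcal A]}.$$
Since $\Phi(\mathcal A_0)\le NDL+ND$, we have
$$\log\frac1{\Pr[\mathcal A]}\le2NL\sqrt D.\tag{4}$$

From now on, $\omega$ is conditioned to lie in $\mathcal A$. Let $\Xi$ be any function of $\omega$. For each value $\xi$ of $\Xi$, minimality gives $\Phi(\mathcal A\cap\{\Xi=\xi\})\ge\Phi(\mathcal A)$. Averaging over $\xi$ yields
$$\sum_{a\in V}I(\mathbf X_a;\Xi)\le\sqrt D\,H(\Xi).\tag{5}$$

**Step 2: Each vertex performs an approximate convolution.** Let $\nu_e$ be the law of $\mathbf Z_e$. For $a\in V^+$, let $\mu_a$ be the law of $\mathbf X_a-\mathbf K_a$, and put
$$\nu_a=\frac1D\sum_{e\in\mathrm{In}(a)}\nu_e,\qquad\mu_a'=\tfrac12\nu_a+\tfrac12\,\nu_a*\nu_a .$$
We compare $\mu_a$ with $\mu_a'$ by making three changes.

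Order $V^+$ layer by layer. Let $\delta_a$ be the expected divergence of the law of $\omega_a$, given the earlier sets, from its original unconditioned law. By the chain rule, $\sum_a\delta_a=\log(1/\Pr[\mathcal A])$. By (4), the average of $\delta_a$ is at most $2L/\sqrt D$.

- The matrices $\mathbf Z_e$ with $e\in\mathrm{In}(a)$ depend only on earlier sets. So replacing $\omega_a$ by an independent sample from its original law changes $\mu_a$ by at most $\sqrt{\delta_a}$.
- Each $\mathbf Z_e$ is a bijective function of $\mathbf X_{\mathrm{tail}(e)}$. By (5) with $\Xi=\mathbf Z_{e'}$, the average of $I(\mathbf Z_e;\mathbf Z_{e'})$ over distinct $e,e'\in\mathrm{In}(a)$ is at most $L\sqrt D/(D-1)$. So replacing the law of $\mathbf Z_e+\mathbf Z_{e'}$ by $\nu_e*\nu_{e'}$ costs $\tilde O(D^{-1/4})$ on average.
- Allowing $e=e'$ in this average costs at most $1/D$.

The three changes turn $\mu_a$ into $\mu_a'$. Therefore
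$$\frac1{ND}\sum_{a\in V^+}\|\mu_a-\mu_a'\|=\tilde O(D^{-1/4}).\tag{6}$$

**Step 3: The entropies stabilize.** We have $H(\nu_e)=H(\mathbf X_{\mathrm{tail}(e)})$, and every vertex outside $V_D$ has $D$ outgoing links. The following sum therefore telescopes:
$$\sum_{a\in V^+}\Big(H(\mu_a)-\frac1D\sum_{e\in\mathrm{In}(a)}H(\nu_e)\Big)=\sum_{a\in V_D}H(\mathbf X_a)\le NL .$$
By Fano's inequality, two distributions on $\mathbb M$ at distance $\theta$ have entropies differing by at most $L\theta+2\sqrt\theta$. Together with (6), this shows that
$$J_a\triangleq H(\mu_a')-\frac1D\sum_{e\in\mathrm{In}(a)}H(\nu_e)$$
has average at most $\tilde O(D^{-1/8})$.

The entropy of a mixture equals the average entropy of its components plus their average divergence from the mixture. Apply this to $\mu_a'$ and to $\nu_a$, and use $H(\nu_a*\nu_a)\ge H(\nu_a)$. We obtain
$$J_a\ge\tfrac12\mathrm{KL}(\nu_a\|\mu_a')+\frac1D\sum_{e\in\mathrm{In}(a)}\mathrm{KL}(\nu_e\|\nu_a).$$
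Note that $\|\nu_a*\nu_a-\nu_a\|=2\|\mu_a'-\nu_a\|$. By Pinsker's inequality and (6), for a uniform link $e$ with head $a$, the quantity
$$\|\nu_e-\nu_a\|+\|\mu_a-\nu_a\|+\|\nu_a*\nu_a-\nu_a\|$$
has expectation $\tilde O(D^{-1/16})$.

Call $e$ *good* if this quantity is at most $D^{-1/20}$. All but an $o(1)$ fraction of the links are good. If $a$ is the head of a good link, Lemma 3 applied to $\nu_a$ gives a subgroup $A_a\le\mathbb M$. For every good $e\in\mathrm{In}(a)$,
$$\|\nu_e-\mathrm u_{A_a}\|\le\zeta\quad\text{and}\quad\|\mu_a-\mathrm u_{A_a}\|\le\zeta,\qquad\text{where }\zeta=D^{-1/21}.\tag{7}$$

**Step 4: Many links share one subgroup.** Suppose that a good link enters $a$ and that a good link $e'$ leads from $a$ to $a'$. By (3) and (7), the law of $\mathbf X_a$ is within $\zeta$ of the uniform law on a coset of $A_a$. It is also within $\zeta$ of the uniform law on a coset of $\mathbf T_{e'}^{-1}A_{a'}$. Since $2\zeta<1/2$, the intersection of these cosets contains more than half of each. The two subgroups are therefore equal, that is, $A_{a'}=\mathbf T_{e'}A_a$.

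Choose $t$ so that only an $o(1)$ fraction of the links between $V_t$ and $V_{t+d}$ are not good. The path between uniform endpoints in these two layers consists of good links with probability $1-o(1)$. Hence there are a vertex $c\in V_{t+d}$ and a set $B\subseteq V_t$ with $|B|\ge N/2$ such that every $b\in B$ reaches $c$ along good links.

Put $A=A_c$. For $b\in B$, let $e(b)$ be the first link of its path. Let $\mathbf Z_b'$ be $\mathbf Z_{e(b)}$ multiplied on the left, successively, by the matrices $\mathbf T_{e'}$ of the later links. Then:

- $\mathbf Z_b'$ is a bijective function of $\mathbf X_b$;
- the law of $\mathbf Z_b'$ is within $\zeta$ of $\mathrm u_A$;
- the family $(\mathbf Z'_b)_{b\in B}$ is always MDS.

In particular, the $\mathbf Z_b'$ are always distinct. Taking the expected number that lie in $A$ gives $|A|\ge(1-\zeta)N/2\ge N/3$.

**Step 5: The contradiction.** We have $Q^{1/(r-1)}\le N/D$, so Lemma 4 applies to $A$. It gives a family $\mathcal C$ with $\log|\mathcal C|=\tilde O(N/D)$. Each member misses a fraction at least $\theta=\Omega(1/\log D)$ of $A$.

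Let $\Xi$ be the first member of $\mathcal C$, in a fixed order, that contains $\{\mathbf Z_b':b\in B\}\cap A$. For $b\in B$, the event $\mathbf Z_b'\in A\setminus\Xi$ never occurs. If $\mathbf Z_b'$ and $\Xi$ were independent with the same marginals, this event would have probability at least $\theta-\zeta$. By Pinsker's inequality,
$$I(\mathbf X_b;\Xi)=I(\mathbf Z_b';\Xi)\ge(\theta-\zeta)^2=\Omega(1/\log^2D).$$
Summing over $b\in B$ and applying (5), we get
$$\Omega\Big(\frac N{\log^2D}\Big)\le\sqrt D\,\log|\mathcal C|=\tilde O\Big(\frac N{\sqrt D}\Big),$$
which is false for large $D$. ∎

The probability in Proposition 1 is so small that a few selections rule out all labelings at once.

**Corollary 1.** *For fixed $r\ge3$, $d\ge2$ and large $D$, there is a list of $D^2$ selections such that no labeling of order $Q\le(N/D)^{r-1}$ makes all of them MDS.*

*Proof:* There are at most $2^L$ values of $Q$. For each, there are at most $|\mathbb M|^{|V|+2|F|}\le2^{3LND^2}$ labelings. For a fixed labeling, $D^2$ independent random selections are all MDS with probability less than $2^{-ND^{5/2}}$. Since $4L<\sqrt D$ for large $D$, the union bound completes the proof. ∎

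## V. Networks that require large alphabets

### A. Construction

Call the elements of $V\cup F$ *gates*, and put $C=|V|+|F|$. Define
$$T_b=\{b\}\cup\mathrm{Out}(b)\quad(b\in V\setminus V_D),\qquad T_e=\{e,\mathrm{head}(e)\}\quad(e\in F).$$
Each set $T_x$ has between $2$ and $D+1$ elements, and each gate lies in at most $D+1$ of these sets.

The five layers of the network are sources, ports, splitters, collectors and the sink.

- Each gate $x$ has a *collector*, with one edge to $\gamma$.
- Each gate $x$ has a *plain port* $v_x$. It has one edge to its own splitter, which has one edge to the collector of $x$.
- Each gate $x\notin V_D$ also has a *mixing port* $v_x^*$. It has one edge to its own splitter, which has one edge to the collector of each $y\in T_x$.

Every source is joined by single edges to $C$ distinct ports. There are three kinds of sources.

1. Two *plain sources* are joined to all the plain ports.
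2. Color the pairs $(x,y)$ with $y\in T_x$ so that distinct pairs of the same color have disjoint sets $T_x$. Greedy coloring uses at most $(D+1)^3$ colors. Each color has a *test source*. Its ports are obtained from the plain ports by replacing $v_y$ with $v_x^*$ for every pair $(x,y)$ of that color.
3. Each selection $\omega$ in the list of Corollary 1 has a *main source*. It is joined to $v_x^*$ if $x\in V\setminus V_D$ or $x\in\bigcup_a\omega_a$, and to $v_x$ for every other gate $x$.

Every port is joined to at least two sources, so Lemma 2 applies. Every source has $C$ edge-disjoint paths to $\gamma$, so $C_{\min}=C$. For large $D$,
$$D^2\le s\le2D^3,\qquad D^{d+4}\le sC\le|\mathcal E|\le2sC\le8D^{d+5}.$$

Choose $d$ so that $(d-1)(r-1)>(d+5)(r-1-\epsilon)$ and $\epsilon(d+4)>3$. Then, for all large $D$,
$$s\le|\mathcal E|^\epsilon,\qquad(N/D)^{r-1}\ge|\mathcal E|^{r-1-\epsilon}.\tag{8}$$

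### B. The lower bound

*Proof of Theorem 1, part 1:* The rate bound is part of Lemma 2. Suppose that $\ell=(C-r)n$, and write $Q=q^n=p^m$. Let $U_x$ and $U_x^*$ be the subgroups of $v_x$ and $v_x^*$. Fix isomorphisms $h_x:\mathbb F_p^m\to U_x$. We will extract a labeling for which all the listed selections are MDS.

**The mixing coefficients.** Let $x\notin V_D$. Since $|T_x|\le C-r$, Lemma 2(a) for a plain source shows that the sum of the $U_y$ with $y\in T_x$ is direct. The edges leaving the collectors of $T_x$ separate $\gamma$ from $v_x^*$ and from all $v_y$ with $y\in T_x$. By Lemma 2(b),
$$U_x^*\subseteq\bigoplus_{y\in T_x}U_y .$$

For $y\in T_x$, the test source of the pair $(x,y)$ is joined to $v_x^*$ and to all $v_{y'}$ with $y'\in T_x\setminus\{y\}$. By Lemma 2(a), the projection of $U_x^*$ onto $U_y$ is injective, and hence bijective. Thus $U_x^*$ is the image of an injective map
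$$h_x^*(\mathbf z)=h_x(\mathbf z)+\sum_{y\in T_x\setminus\{x\}}h_y(\mathbf L_{x,y}\mathbf z),$$
where every $\mathbf L_{x,y}$ is invertible.

**The key space.** The map $(\mathbf z_x)_x\mapsto\sum_xh_x(\mathbf z_x)$ is onto $\mathbb F_q^\ell$, so its kernel has dimension $rm$ over $\mathbb F_p$. Parametrize the kernel bijectively as $(\mathbf B_x\boldsymbol\kappa)_x$, with $\boldsymbol\kappa\in\mathbb F_p^{rm}$ and $\mathbf B_x\in\mathbb M$.

Consider the main source of a selection $\omega$. Put $\mathbf R_a=\mathbf B_a$ for $a\in V_0$. For a link $e$ with tail $b$, and for $a\in V^+$, put
$$\mathbf R_e=\mathbf B_e-\mathbf L_{b,e}\mathbf R_b,\qquad\mathbf R_a=\mathbf B_a-\sum_{e\in\omega_a}\mathbf L_{e,a}\mathbf R_e.\tag{9}$$
Let $\tilde h_x$ be $h_x$ or $h_x^*$, according to the port that this source uses at $x$. Expanding $h_x^*$ and using (9), we get
$$\sum_x\tilde h_x(\mathbf R_x\boldsymbol\kappa)=\sum_yh_y(\mathbf B_y\boldsymbol\kappa)=\mathbf 0 .$$

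Suppose that $\mathbf R_x\boldsymbol\kappa=\mathbf 0$ for $r$ gates $x$. By Lemma 2(a), the same holds for all gates. Then (9) gives $\mathbf B_y\boldsymbol\kappa=\mathbf 0$ for all $y$, so $\boldsymbol\kappa=\mathbf 0$. Hence the family $(\mathbf R_x)_x$ is MDS.

**The labeling.** For a vertex $a$, and for a link $e$ from $b$ to $a$, set
$$\mathbf K_a=\mathbf B_a,\qquad\mathbf K_e=-\mathbf L_{e,a}\mathbf B_e,\qquad\mathbf T_e=\mathbf L_{e,a}\mathbf L_{b,e}.$$
This labeling does not depend on $\omega$. By (9), the solution of (3) is $\mathbf X_a=\mathbf R_a$ and $\mathbf Z_e=-\mathbf L_{e,a}\mathbf R_e$. So every listed selection is MDS for it. Corollary 1 and (8) now give
$$Q>(N/D)^{r-1}\ge|\mathcal E|^{r-1-\epsilon}.\qquad∎$$

### C. A matching linear code

The key space below is chosen greedily, in the spirit of the multicast construction of [7].

*Proof of Theorem 1, parts 2 and 3:* A scalar linear code over $\mathbb F_{q^n}$ is a linear code of block length $n$ over $\mathbb F_q$. So we may assume that $n=1$.

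Let every intermediate node send the sum of its inputs on each outgoing edge. Let $\mathbf z_i\in\mathbb F_q^C$ be the contribution of $\sigma_i$ to the symbols entering $\gamma$, indexed by the gates. Order the gates so that $x$ precedes the other elements of $T_x$. The *last index* of a nonzero linear form is the last gate at which it has a nonzero coefficient.

For a plain or main source, the map from its symbols to $\mathbf z_i$ is unitriangular. Its symbol for gate $x$ is therefore a linear form in $\mathbf z_i$ with last index $x$.

For a test source and a pair $(x,y)$ of its color, the symbol sent to $v_x^*$ is $z_{i,y}$. The symbol sent to $v_{y'}$ is $z_{i,y'}-z_{i,y}$ for $y'\in T_x\setminus\{y\}$. Its other symbols are coordinates of $\mathbf z_i$.

Thus every source can deliver any vector $\mathbf z_i$, and the sink receives $\sum_i\mathbf z_i$. This proves part 3.

Let $\Psi_i$ be the set of linear forms given by the $C$ symbols of $\sigma_i$ and the $C$ coordinates of $\mathbf z_i$. The contribution of $\sigma_i$ to any edge is zero or a member of $\Psi_i$. At most $D+2$ members of $\Psi_i$ have the same last index.

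**Existence.** Suppose that $q\ge|\mathcal E|^{r-1}$. We construct a $C\times r$ matrix $\mathbf A$ such that, for every $i$, any $r$ linearly independent forms in $\Psi_i$ remain independent on the column space of $\mathbf A$.

For each such set of $r$ forms, fix a basis $\psi_1,\dots,\psi_r$ of its span with strictly increasing last indices. Choose the rows of $\mathbf A$ in order. When we reach the last index of $\psi_j$, we require
$$\psi_j\mathbf A\notin\operatorname{span}(\psi_1\mathbf A,\dots,\psi_{j-1}\mathbf A).$$
This excludes $q^{j-1}$ of the $q^r$ possible rows.

If $j=r$, the set contains a form whose last index is the current gate. So at any gate there are at most $s(D+2)(2C)^{r-1}$ conditions with $j=r$, and at most $s(2C)^r$ conditions with $j<r$. The fraction of excluded rows is at most
$$\frac{s(D+2)(2C)^{r-1}}q+\frac{s(2C)^r}{q^2}.$$
This is $o(1)$, because $q\ge(sC)^{r-1}$, $s\ge D^2$ and $r\ge3$. Hence $\mathbf A$ exists, and it has rank $r$.

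**Decodability.** Complete $\mathbf A$ to an invertible matrix $[\mathbf A'\ \mathbf A]$. Source $\sigma_i$ delivers $\mathbf z_i=\mathbf A'\mathbf m_i+\mathbf A\mathbf k_i$, where $\mathbf m_i\in\mathbb F_q^{C-r}$ is its message and $\mathbf k_i\in\mathbb F_q^r$ is a uniform key. The sink recovers $\sum_i\mathbf m_i$ from $\sum_i\mathbf z_i$.

**Security.** Fix $W\in\mathcal W_r$. The contribution of $\sigma_i$ to $Y_W$ is a fixed linear function of at most $r$ independent forms in $\Psi_i$. These extend to $r$ independent forms in $\Psi_i$, so their values are uniform for every $\mathbf m_i$. Given the messages, the contributions of different sources are independent. Hence the law of $Y_W$ does not depend on the messages. ∎

### D. Vector linear security functions

**Corollary 2.** *Let $\mathcal N$ be a network constructed above, with $s$ sources and edge set $\mathcal E$. Let $g(\mathbf x)=\mathbf x\mathbf G$ have $s'$ arguments. Suppose that the column space of $\mathbf G$ contains the indicator vectors of $s$ pairwise disjoint nonempty sets. Then there is a network with $s'$ sources and at most $(1+s'/s)|\mathcal E|$ edges whose secure computing capacity for the sum and $g$ is $C_{\min}-r$, and on which every admissible code of this rate has $q^n>|\mathcal E|^{r-1-\epsilon}$.*

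*Proof:* Turn the sources of $\mathcal N$ into intermediate nodes. Join each new source in the $i$-th set to $\sigma_i$ by $C$ parallel edges. Join every other new source to $\gamma$ by $C$ parallel edges. This adds $s'C\le(s'/s)|\mathcal E|$ edges, and $C_{\min}=C$ still holds. The capacity is at least $C-r$ by [2].

An admissible code on the new network gives a code on $\mathcal N$ as follows. Source $\sigma_i$ treats its message as the sum of the messages in the $i$-th set. It uses its key to sample those messages given their sum, together with their keys. The sink fixes the messages and keys of the remaining sources.

This code is decodable. It is locally secure, because each of the $s$ partial sums is a function of $g$. Part 1 of Theorem 1 completes the proof. ∎

## VI. Conclusion

For fixed $r\ge3$, we have constructed networks on which the least alphabet size for computing a sum at capacity under source security is $|\mathcal E|^{r-1-o(1)}$. The lower bound allows nonlinear codes and arbitrary block lengths. The large field in the construction of Xu, Chen and Ge is therefore mostly unavoidable in the worst case.

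Three questions remain. First, a factor $|\mathcal E|^{1+o(1)}$ separates our lower bound from $r_g|\mathcal W_r|$ on these networks, and we do not know whether other networks close this gap. Second, our proof concerns the exact rate $C_{\min}-r$, because Lemma 2 uses equality in the rate bound. It gives no trade-off between rate and alphabet size below capacity. Third, the rank of our security functions grows with the network, so the case of bounded $r_g$, including target-function security, is not covered.
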